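# A SHORT CONVERGENCE PROOF FOR A REGULARIZED GAUSS–NEWTON TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of de Sturler and Kilmer [*SIAM J. Sci. Comput.*, 33 (2011)] on their nonlinear least squares algorithm TREGS. The theorem assumes bounded Jacobians and a singular value cut-off that is small relative to the gradient tolerance. It states that, until this tolerance is met, every trial step attains a fixed fraction of the largest model reduction available in the trust region. The original proof takes five lemmas and four Levenberg–Marquardt steps. Ours takes one lemma, which compares the trial step with a step along a single singular vector. It also gives a larger constant, whose quadratic dependence on the cut-off cannot be improved in general. When the objective function has a bounded continuous Hessian, we deduce that the tolerance is met after finitely many trial steps. If instead the cut-off is reduced in proportion to the gradient norm, the gradients tend to zero.

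**Key words.** nonlinear least squares, Gauss–Newton, trust region, truncated singular value decomposition, global convergence

**AMS subject classifications.** 65K05, 65F22, 90C30

## 1. Introduction

Fitting a parameterized model to measured data often leads to a problem of the form

$$
\min_{p\in\mathbb R^n}F(p),\qquad F(p)=\tfrac12\|r(p)\|^2, \tag{1.1}
$$

where $r:\mathbb R^n\to\mathbb R^m$ is a differentiable residual and $\|\cdot\|$ is the 2-norm. In diffuse optical tomography, $r$ is costly to evaluate and its Jacobian is ill-conditioned. De Sturler and Kilmer [6] designed the trust region algorithm TREGS for this situation. It assembles a step from the singular value decomposition (SVD) of the Jacobian, and it uses a generalized cross validation (GCV) criterion to decide which components have priority. The algorithm has since served as the nonlinear solver in work on reduced order models [5] and randomized inversion [1].

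The main theoretical result of [6] is its Theorem 5.9. For bounded Jacobians and a small enough SVD cut-off, it says that the TREGS step achieves a fixed fraction of the optimal model reduction as long as the gradient tolerance has not been met. The proof, in Lemmas 5.4–5.8 of [6], passes from the Levenberg–Marquardt (LM) step for the Jacobian to the LM step for the truncated Jacobian. It then treats three cases, one of which requires two further LM steps and a comparison of their filter factors. We know of no other proof.

In this paper, we show that these comparisons can be avoided. TREGS always treats a largest retained component of the residual while a fixed part of the trust region radius is still available. That component alone gives the required reduction, and the optimal reduction then needs only a trivial upper bound.

Several ingredients come from earlier work. The largest residual component appears in [6, Lemma 5.8], for the special case in which GCV selects no component, and the gradient is split at the cut-off in [6, Lemma 5.5]. Our contribution is to show that one component suffices in every case, with no intermediate LM step. Measuring progress by one greedily chosen coordinate is familiar from Gauss–Southwell methods; among the retained right singular vectors, our choice is the Gauss–Southwell–Lipschitz rule of [7, section 6.2]. Sufficient decrease in a subspace that captures part of the gradient also underlies the analysis of random subspace methods [2, 3]. The passage from sufficient decrease to convergence follows the classical arguments of Powell [8] and Thomas [9]; see [4, section 6.4]. Our proofs do not invoke any result from these works.

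Section 2 fixes notation, and section 3 states the algorithm. Section 4 contains the proof of the theorem, a discussion of its constant, and the convergence results. We conclude in section 5.

## 2. Background

Let $p$ be the current iterate, and let $r$, $J$, and $g=J^Tr$ be the residual, its Jacobian, and the gradient of $F$ at $p$. The Gauss–Newton model is $m_{\rm GN}(p+s)=\frac12\|r+Js\|^2$. A step $s$ reduces it by

$$
R(s)=m_{\rm GN}(p)-m_{\rm GN}(p+s)=-g^Ts-\tfrac12\|Js\|^2 . \tag{2.1}
$$

For a trust region radius $\delta>0$, the optimal reduction is $R^*=\max_{\|s\|\le\delta}R(s)$. Since $m_{\rm GN}\ge0$ and $R(s)\le -g^Ts$, we have

$$
R^*\le\min\{F(p),\ \|g\|\delta\}. \tag{2.2}
$$

Write the reduced SVD as $J=\sum_{i=1}^{\hat n}\sigma_iu_iv_i^T$, where $\sigma_1\ge\dots\ge\sigma_{\hat n}>0$ and $\hat n\le n$. We choose the signs of the pairs $(u_i,v_i)$ so that

$$
b_i=u_i^Tr\ge0 .
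$$

Then $g=\sum_i\sigma_ib_iv_i$, the Gauss–Newton step is $s_{\rm GN}=-\sum_i(b_i/\sigma_i)v_i$, and the reduction separates by component:

$$
R\Big(-\sum_i\frac{x_i}{\sigma_i}v_i\Big)=\sum_i\big(b_ix_i-\tfrac12x_i^2\big). \tag{2.3}
$$

## 3. The TREGS algorithm

### 3.1. Solution update algorithm

Algorithm SU of [6, section 4.1] has two parameters, a cut-off $\tau>0$ and a fraction $\nu\in(0,1)$, denoted there by $\nu_{\rm crit}$. We put $\theta=(1-\nu^2)^{1/2}$. An index $i$ is *retained* if $\sigma_i\ge\tau$. A retained index is *critical* if $b_i>\varepsilon_{\rm GCV}$. The threshold $\varepsilon_{\rm GCV}\ge0$ is computed by GCV at each iterate, but our arguments hold for any value.

The algorithm repeats one operation. Given a partial step $s$ and a set $B$ of indices not yet used, let $\gamma=(\delta^2-\|s\|^2)^{1/2}$. To *update on $B$* means to mark these indices as used and to replace $s$ by $s+z$, where $z$ solves

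$$
\max\big\{R(z):\ z\in\operatorname{span}\{v_i:i\in B\},\ \|z\|\le\gamma\big\}. \tag{3.1}
$$

**Algorithm SU.** Start from $s=0$.

1. If $\|s_{\rm GN}\|\le\delta$, update on $\{1,\dots,\hat n\}$, which gives $s=s_{\rm GN}$, and stop.
2. Visit the retained indices $k$ by decreasing singular value, passing over those already used.
   - (a) If $\|s-(b_k/\sigma_k)v_k\|\le\nu\delta$, update on $\{k\}$.
   - (b) Otherwise, if $k$ is critical, update on the set of all unused critical indices.
   - (c) Otherwise, skip $k$.
3. Update on the skipped indices one at a time. Begin with one whose $b_k$ is largest, and take the rest by decreasing singular value.

To see that this agrees with the formulas in [6], note that for $\gamma>0$ the solution of (3.1) is

$$
z=-\sum_{i\in B}\frac{\sigma_ib_i}{\sigma_i^2+\mu}\,v_i ,
$$

with the least $\mu\ge0$ for which $\|z\|\le\gamma$. Indeed, this $z$ maximizes $R(z)-\frac\mu2\|z\|^2$ over the subspace, and either $\mu=0$ or $\|z\|=\gamma$. In step 2(b), this is the update (4.2)–(4.4) of [6]. For $B=\{k\}$, it is $-\min\{b_k/\sigma_k,\gamma\}v_k$, the full or shortened component used there. (Without our sign convention, the length $t_k$ in the shortening rule of [6] must be read as $|t_k|$, as it is in the proofs of that paper.)

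Different updates use disjoint sets of singular vectors, so $\|s\|\le\delta$ throughout. By (2.3), $R(s)$ is the sum of the reductions of the individual updates. Each of these is nonnegative, because $z=0$ is feasible in (3.1). Hence the final step satisfies

$$
R(s)\ge R(z)\ge0\qquad\text{for every update } z \text{ that was made.} \tag{3.2}
$$

### 3.2. Trust region algorithm

Fix $0<\eta_1\le\eta_2<1$ and $0<\gamma_1<1$, a starting point $p_0$, and a starting radius $\delta_0>0$. The outer iteration of [6, section 4.3] repeats the following trial.

**Algorithm TREGS.** Compute $s$ by Algorithm SU, and let $\rho=(F(p)-F(p+s))/R(s)$.

1. If $\rho\ge\eta_2$ and $s\ne s_{\rm GN}$, save $p+s$, double $\delta$, and stay at $p$.
2. If $\rho<\eta_1$, replace $\delta$ by $\gamma_1\delta$. Move to the last point saved since arriving at $p$, or stay at $p$ if there is none.
3. In all other cases, move to $p+s$.

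The iteration stops when $\|g\|\le\epsilon_g$, for a given tolerance $\epsilon_g>0$. Every move uses a step with $\rho\ge\eta_1$, so all iterates satisfy $F(p)\le F_0:=F(p_0)$. We assume $F_0>0$, since otherwise $p_0$ solves (1.1).

## 4. Theory

We use two assumptions.

**A1:** There is a constant $\sigma_+>0$ such that $\|J\|\le\sigma_+$ at every iterate.

**A2:** $F$ is twice continuously differentiable, and $\|\nabla^2F\|\le L$ for a constant $L>0$.

Of the requirements RQ 1–RQ 7 in [6], A1 is RQ 7, and A2 combines RQ 1 and RQ 3. The others hold automatically for (1.1) and its Gauss–Newton model. We need A2 only in section 4.3. As in [6, (5.3)], the cut-off must satisfy

$$
0<\tau<\frac{\epsilon_g}{\sqrt{2F_0}}. \tag{4.1}
$$

### 4.1. Sufficient decrease

The first result bounds the reduction in terms of one component.

**LEMMA 4.1.** *Suppose that some index is retained, and let $\beta$ be the largest $b_i$ over the retained indices. Then the step from Algorithm SU satisfies*

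$$
R(s)\ge\tfrac12\beta\min\{\beta,\ \theta\tau\delta\}.
$$

*Proof.* We claim that some retained index $j$ with $b_j=\beta$ belongs to an update that starts from a partial step of norm at most $\nu\delta$. This is clear if the algorithm stops in step 1. In step 2, the partial step has norm at most $\nu\delta$ until (b) is executed. If there are critical indices, then any retained $j$ with $b_j=\beta$ is critical. It is therefore used either in (a), before any execution of (b), or in the first execution of (b). If there are no critical indices, then (b) is never executed, and some such $j$ is used either in (a) or in the first update of step 3. This proves the claim.

The update containing $j$ has $\gamma\ge\theta\delta$. Put $x=\min\{\beta,\theta\tau\delta\}$. Since $\sigma_j\ge\tau$, the vector $-(x/\sigma_j)v_j$ has norm at most $\theta\delta$, so it is feasible in (3.1) for that update. By (3.2) and (2.3),

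$$
R(s)\ge\beta x-\tfrac12x^2\ge\tfrac12\beta x. \qquad\square
$$

We can now prove [6, Theorem 5.9]. The restriction to iterates that have not met the tolerance is the standing assumption of [6, section 5.2].

**THEOREM 4.2.** *Assume A1 and (4.1), and define the positive constants*

$$
c=\frac1{\sigma_+\sqrt n}\Big(1-\frac{2F_0\tau^2}{\epsilon_g^2}\Big)^{1/2},
\qquad
\kappa=\min\Big\{\frac{c^2\epsilon_g^2}{2F_0},\ \frac{c\,\theta\tau}{2}\Big\}.
$$

*At every iterate with $\|g\|\ge\epsilon_g$, and for every $\delta>0$, the step from Algorithm SU satisfies*

$$
R(s)\ \ge\ \tfrac12c\|g\|\min\{c\|g\|,\ \theta\tau\delta\}\ \ge\ \kappa R^*. \tag{4.2}
$$

*Proof.* Let $\beta$ be as in Lemma 4.1, with $\beta=0$ if no index is retained. Splitting the gradient at the cut-off and using $\sum_ib_i^2\le\|r\|^2\le2F_0$, we get

$$
\|g\|^2=\sum_i\sigma_i^2b_i^2\ \le\ n\sigma_+^2\beta^2+2F_0\tau^2\ \le\ n\sigma_+^2\beta^2+\frac{2F_0\tau^2}{\epsilon_g^2}\|g\|^2 .
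$$

Thus $\beta\ge c\|g\|>0$, and Lemma 4.1 gives the first inequality in (4.2). By the definition of $\kappa$, the middle expression is at least $\kappa\min\{F_0,\|g\|\delta\}$. By (2.2), this is at least $\kappa R^*$. $\square$

### 4.2. The size of the constant

The proofs in [6] are written for $\tau=\epsilon_g/\sqrt{4F_0}$. With this choice and $\omega=\tau/\sigma_+$, Theorem 4.2 gives

$$
\kappa=\min\Big\{\frac{\omega^2}{n},\ \frac{\theta\omega}{\sqrt{8n}}\Big\}\ \ge\ \frac{\theta\omega^2}{2n}.
$$

The inequality uses $\omega\le1/\sqrt2$, which follows from $\epsilon_g\le\|g\|\le\sigma_+\sqrt{2F_0}$. The constant obtained in [6] is at most $\kappa_1\kappa_4=\theta\omega^4/(2n)$, in the notation of that paper.

The exponent 2 cannot be lowered. For $0<\tau<\frac12$, take $p_0=0$, $\epsilon_g=\sqrt2\,\tau$, and

$$
r(p)=\begin{bmatrix}2\tau\\ \sqrt{1-4\tau^2}\end{bmatrix}+\begin{bmatrix}1&0\\0&\tau/2\end{bmatrix}p .
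$$

Here $F_0=\frac12$, $\sigma_+=1$, $\omega=\tau$, and $\|g\|\ge2\tau>\epsilon_g$ at $p_0$. For $\delta=b_2/\sigma_2$, the Gauss–Newton step does not fit. Only the first index is retained, so $R(s)\le b_1^2/2$, whereas $R^*\ge R(-\delta v_2)=b_2^2/2$. Hence $R(s)/R^*\le4\omega^2/(1-4\omega^2)$.

Nor can the lower bound on $\|g\|$ be dropped. For the scalar residual $r(p)=\tau p/2$ with $p=1$ and $\delta=\frac12$, Algorithm SU returns $s=0$, although $g\ne0$.

### 4.3. Global convergence

The last example shows that, for a fixed cut-off, the convergence statement in [6, Corollary 5.10] must be understood as convergence to the tolerance $\epsilon_g$. In [6], it is obtained by citing the general theory in [4]. We give the argument directly, including the trials that double the radius.

**COROLLARY 4.3.** *Assume A1, A2, and (4.1). Then TREGS reaches an iterate with $\|g\|\le\epsilon_g$ after finitely many trial steps.*

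*Proof.* Suppose not. By (4.2), there is a constant $a>0$ such that every trial step satisfies

$$
R(s)\ge a\min\{1,\delta\}. \tag{4.3}
$$

Taylor's theorem and (2.1) give

$$
F(p)-F(p+s)\ge-g^Ts-\tfrac12L\delta^2\ge R(s)-\tfrac12L\delta^2 .
$$

Therefore $\rho\ge\eta_1$ whenever $\delta\le\delta_*:=\min\{1,\,2a(1-\eta_1)/L\}$. The radius shrinks only when $\rho<\eta_1$, so it never falls below $\delta_{\min}:=\min\{\delta_0,\gamma_1\delta_*\}$.

The trials that stay at a given iterate consist of a run of radius reductions followed by a run of doublings. The first run is finite because $\delta\ge\delta_{\min}$. The second is finite because no doubling occurs once $\delta\ge\|s_{\rm GN}\|$. So the algorithm moves infinitely often. Each move lowers $F$ by at least $\eta_1a\min\{1,\delta_{\min}\}$, which contradicts $F\ge0$. $\square$

For convergence in the limit, it suffices to let the cut-off follow the gradient. Let $p_0,p_1,\dots$ be the successive distinct iterates, and let $g_k=\nabla F(p_k)$.

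**COROLLARY 4.4.** *Run TREGS with $\tau=\|g\|/\sqrt{4F_0}$ at each iterate, stopping only if $g=0$. Under A1 and A2, either the algorithm stops at a first-order critical point, or it generates infinitely many iterates and $g_k\to0$.*

*Proof.* Suppose that it does not stop. The proof of Theorem 4.2 concerns one iterate at a time, so we may apply it with $\epsilon_g=\|g\|$. Then $c=1/(\sigma_+\sqrt{2n})$ at every iterate, and (4.2) gives

$$
R(s)\ge a_0\|g\|^2\min\{1,\delta\}
$$

for a constant $a_0>0$. If $\|g\|$ were bounded away from zero from some iterate on, then (4.3) would hold from that iterate on, and the preceding proof would give a contradiction. Hence there are infinitely many iterates, and $\liminf_k\|g_k\|=0$.

Fix $\epsilon>0$. If $\|g_k\|\ge2\epsilon$, let $l>k$ be the first index with $\|g_l\|<\epsilon$. By A2, $\|p_l-p_k\|\ge\epsilon/L$, and so

$$
F(p_k)-F(p_l)\ \ge\ \eta_1a_0\epsilon^2\sum_{i=k}^{l-1}\min\{1,\|p_{i+1}-p_i\|\}\ \ge\ \eta_1a_0\epsilon^2\min\{1,\epsilon/L\}.
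$$

The sequence $F(p_k)$ is decreasing and bounded below, so this is impossible for large $k$. Thus $\|g_k\|<2\epsilon$ for all large $k$. $\square$

## 5. Conclusions and future work

For bounded Jacobians and a cut-off satisfying (4.1), one singular vector accounts for the fraction of optimal decrease that TREGS attains before meeting its tolerance. The proof uses neither the value of the GCV threshold nor the order in which step 2 visits the components, so both can be changed without losing the guarantee.

Our bound ignores the gains from all the other components. It therefore does not explain the practical advantage over LM reported in [6]. Such an explanation would require an analysis that uses the GCV criterion itself.
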